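# The identifiability-estimability gap in dense networks closes exactly when errors have infinite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized experiment on a dense network, the peer effect columns of the linear-in-means model are asymptotically collinear with the intercept. Under Gaussian errors, this makes consistent estimation impossible. We ask which error distributions share this property. On dense networks that are not close to rank two, we show that peer effects are consistently estimable if and only if the errors have infinite Fisher information. One estimator, which does not know the error distribution, succeeds in every such case. We then determine the minimax rate for a class of error distributions that includes all log-concave laws. With uniform or exponential errors, a linear program recovers every coefficient at the parametric rate, even though the design matrix is singular in the limit.

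## 1 Introduction

The linear-in-means model explains outcomes in a social network through averages over peers. Consider $n$ nodes with symmetric adjacency matrix $A\in[0,1]^{n\times n}$, no self-loops, and degrees $d_i=\sum_jA_{ij}>0$. Node $i$ receives a treatment $T_i$ and has outcome

$$Y_i=\alpha+\frac{\beta}{d_i}\sum_jA_{ij}Y_j+\gamma T_i+\frac{\delta}{d_i}\sum_jA_{ij}T_j+\varepsilon_i. \tag{1}$$

The peer effects are the contagion coefficient $\beta$ and the interference coefficient $\delta$.

Manski (1993) showed that peer effects can be unidentified, and Bramoullé et al. (2009) gave conditions on the network that identify them. Hayes and Levin (2024) found that identified peer effects can still be inestimable. When treatments are randomized and degrees grow, both averages in (1) converge to constants. Every estimator then has worst-case error of order at least $1/\|G\|_F$, where $G$ is the row-normalized adjacency matrix. In dense networks, this bound does not tend to zero.

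These two findings have different hypotheses. The collinearity holds for all subgamma errors, while the lower bound is proved for Gaussian errors. *For which error distributions does the collinearity actually prevent estimation?*

An informal example shows that the distribution matters. Split the nodes into three equal cliques, assign Bernoulli treatments, and let the errors be uniform on $[-1,1]$. The smallest untreated outcome in clique $k$ is

$$\alpha-1+\beta\bar Y_k+\delta\bar T_k+O_P(1/n).$$

The three points $(\bar Y_k,\bar T_k)$ form a triangle with sides of order $n^{-1/2}$, and the collapse of this triangle is the asymptotic collinearity. But the three minima are accurate to order $1/n$. The plane through them therefore gives $\beta$ and $\delta$ to order $n^{-1/2}$.

Past work on dense networks has concentrated on Gaussian likelihoods and moment estimators. Lee (2004) found slow rates for quasi-maximum likelihood, and Barbour and Reinert (2020) gave Gaussian Cramér–Rao bounds. Wang and Jadbabaie (2025) and Canen and Chadha (2026) study failures of least squares and instrumental variables. Robinson (2010) and Lee and Robinson (2020) adapt to non-Gaussian errors in spatial autoregressions. They assume finite Fisher information, so their gains are constant factors.

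The role of Fisher information is classical for independent data. Shepp (1965) proved that an i.i.d. sequence is equivalent in law to all its square-summable translates exactly when its Fisher information is finite. Stone (1975) constructed adaptive location estimators. Fast rates under irregular errors appear in Ibragimov and Has'minskii (1981), Smith (1994), Chernozhukov and Hong (2004) and Compton and Schramm (2026), and for time series in Feigin and Resnick (1994). These results do not cover (1). Here each error enters the regressors of other nodes simultaneously, and this feedback is as large as all the variation that survives averaging.

**Our contributions.**

1. We extend the Hayes–Levin lower bound to every error law with finite variance and finite Fisher information, on every network (Theorem 1).
2. We construct one estimator that beats this bound whenever the information is infinite (Theorem 2). This characterizes estimability in dense networks (Corollary 1).
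3. We give matching upper and lower bounds in terms of the error law (Theorem 3). For errors with a sharp endpoint, a linear program attains them (Theorem 4).

### Notation

We write $|x|$ for the Euclidean norm, and $\|B\|$, $\|B\|_F$ and $s_k(B)$ for the spectral norm, Frobenius norm and $k$th largest singular value. For functions, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Constants $c,C>0$ may change between lines and do not depend on $n$ or on the coefficients. All $O_P$ and $o_P$ statements are uniform over the coefficients.

## 2 The linear-in-means model

Let $G_{ij}=A_{ij}/d_i$ and $d=\min_id_i$. With $W=[\,1_n\ \ GY\ \ T\ \ GT\,]$ and $\theta=(\alpha,\beta,\gamma,\delta)$, the model is $Y=W\theta+\varepsilon$. For fixed $K_0>0$ and $\beta_0\in(0,1)$, the parameter space is

$$\Theta=\{\theta:\ |\alpha|,|\gamma|,|\delta|\le K_0,\ |\beta|\le\beta_0\}.$$

The residuals at a candidate $\theta'$ are $\varepsilon(\theta')=Y-W\theta'$.

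The treatments are i.i.d. with mean $\tau$. The errors are i.i.d. with mean-zero law $F$, independently of the treatments. Both laws are fixed in $n$ and have positive, finite variance. We write $\sigma^2$ for the error variance. The network is non-random, which covers networks independent of $(T,\varepsilon)$ by conditioning.

**Definition 1.** The *Fisher information* of $F$ is $\mathcal I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise.

Gaussian, logistic and Laplace laws have finite information. Uniform, exponential, triangular and all discrete laws have infinite information.

**Assumption 1.** The variables $T_1-\tau$ and $\varepsilon_1$ are subgamma, that is, their moment generating functions are finite near zero. Moreover, $d/\log^2n\to\infty$.

Under Assumption 1, Theorem 1 of Hayes and Levin (2024) shows that $1_n$, $GY$ and $GT$ are asymptotically collinear. All our upper bounds hold despite this collinearity.

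**Assumption 2.** For a constant $K$, $\ \max_id_i\le Kd$ and $\sum_{k\ge3}s_k(G)^2\ge n/(Kd)$.

Since $\|G\|_F^2\le n/d$, Assumption 2 gives $\|G\|_F^2\asymp n/d$ and says that $G$ is not close to rank two. It excludes, for instance, complete bipartite graphs, on which $W$ is singular for every realization of the data.

The assumption holds for every binary network with comparable degrees and maximum degree $d_{\max}\le n/3$. Indeed, the matrix $(A_{ij}/\sqrt{d_id_j})$ has norm one, squared Frobenius norm at least $n/d_{\max}$, and singular values comparable to those of $G$. It also holds with high probability for Bernoulli random dot product graphs with edge probabilities bounded away from zero and one. There $A$ is a matrix of bounded rank plus noise with Frobenius norm of order $n$ and spectral norm $O(\sqrt n)$.

## 3 Peer effects are estimable in dense networks exactly when information is infinite

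We first show that the Gaussian lower bound requires only finite information. Neither assumption is needed here.

**Theorem 1.** *Suppose $\mathcal I(F)<\infty$. There is $c>0$ such that, for every $n$ and every network,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\Big[|\hat\beta-\beta|\ge \frac{c}{\|G\|_F}\Big]\ge\frac13.$$

*The same holds for $\delta$, and for $\alpha$ if $\tau\ne0$. The estimators may depend on $F$.*

The proof is in Appendix B. The next theorem shows that the condition on $F$ cannot be weakened.

**Theorem 2.** *There is an estimator $\hat\theta$, constructed without knowledge of the laws of $T_1$ and $\varepsilon_1$, such that under Assumptions 1 and 2,*

$$\|G\|_F\,|\hat\theta-\theta|=\begin{cases}O_P(1)&\text{if }\mathcal I(F)<\infty,\\ o_P(1)&\text{if }\mathcal I(F)=\infty.\end{cases}$$

The proof is in Appendix C. The law $F$ need not have a density, a symmetry or an endpoint. The estimator learns a smooth substitute for the score function from least squares residuals, and corrects for the effect of each node's error on its own peers.

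**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $d\asymp n$. A consistent estimator of $\beta$ exists if and only if $\mathcal I(F)=\infty$. The same holds for $\delta$, and for $\alpha$ if $\tau\neq0$. This is true whether $F$ is known or unknown, and whether consistency is pointwise or uniform on $\Theta$.*

## 4 Peer effects are $\sqrt d$ times harder to detect than a shift in location

Theorem 2 does not say how large the improvement is. Suppose now that $F$ has a density $f$, put $g=\sqrt f$, and define

$$H(t)=\|g(\cdot-t)-g\|,\qquad \omega(h)=\sup_{|t|\le h}H(t),\qquad h_n=\max\{h:\omega(h)\le n^{-1/2}\}.$$

The number $h_n$ is the Hellinger modulus of $F$. It is the scale at which a shift of $n$ independent observations becomes detectable.

**Assumption 3.** $F$ has a density, and there are $C_F,\nu>0$ with $H(t)\le C_F(t/t')^\nu H(t')$ for $0<t\le t'\le1$.

This holds whenever $H(t)$ is comparable near zero to a positive power of $t$ times a power of $\log(1/t)$. In particular it holds if $\mathcal I(F)<\infty$, when $H(t)\asymp t$. It also holds with $\nu=1/2$ for every log-concave density, because $-\log(1-H^2/2)$ is then convex by Prékopa's theorem.

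**Theorem 3.** *Under Assumptions 1–3, the minimax error for the peer effects is of exact order $\sqrt d\,h_n$.*

*(i) For every nonempty open $\Theta_0\subset\Theta$, there is $c>0$ such that, for all large $n$,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta_0}\mathbb P_\theta\big[|\hat\beta-\beta|\ge c\sqrt d\,h_n\big]\ge\tfrac13.$$

*The same holds for $\delta$, and for $\alpha$ if $\tau\ne0$.*

*(ii) For every $\epsilon>0$, there are a constant $C$ and an estimator, which may depend on $\epsilon$ and on the laws of $T_1$ and $\varepsilon_1$, such that*

$$\limsup_n\ \sup_{\theta\in\Theta}\mathbb P_\theta\big[|\hat\theta-\theta|>C\sqrt d\,h_n\big]\le\epsilon.$$

The proof is in Appendix D. Since (i) holds on every open set, the rate is not driven by degenerate values such as $\gamma\beta+\delta=0$.

**Example 1 (Chi-squared errors).** For a gamma law with shape $a$, $H(t)^2$ has order $t^a$, $t^2\log(1/t)$ or $t^2$ according as $a<2$, $a=2$ or $a>2$ (Ibragimov and Has'minskii, 1981). Centered $\chi^2_k$ errors therefore give the following minimax errors when $d\asymp n$.

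| Degrees of freedom $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Minimax error for $\beta,\delta$ | $n^{-3/2}$ | $n^{-1/2}$ | $n^{-1/6}$ | $(\log n)^{-1/2}$ | no consistent estimator |

After standardization, all these laws give the same matrix $\mathbb E\,W^\top W$.

When the errors have an endpoint, a simpler estimator is available. Following Smith (1994), let $\hat\vartheta=(\hat\beta,\hat\gamma,\hat\delta)$ maximize

$$\min_i\varepsilon_i(\theta')-\frac1n\sum_i\varepsilon_i(\theta'), \tag{2}$$

and choose $\hat\alpha$ so that the residuals average to zero. This is a linear program with no tuning parameters. Write $\vartheta=(\beta,\gamma,\delta)$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $x_0=\inf\operatorname{supp}F>-\infty$. For every $\epsilon>0$ there is $C$ such that, for all large $n$, all $\theta\in\Theta$ and all $q\ge0$,*

$$\mathbb P_\theta\big[|\hat\vartheta-\vartheta|>C\sqrt d\,q\big]\le\epsilon+\frac{C}{nF(x_0+q)}.$$

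*If $F(x_0+q)\ge cq^a$ for small $q$, then $|\hat\vartheta-\vartheta|=O_P(\sqrt d\,n^{-1/a})$ and $|\hat\alpha-\alpha|=O_P(\sqrt d\,n^{-1/a}+n^{-1/2})$. If $F$ has an atom at $x_0$, then $\hat\vartheta=\vartheta$ with probability tending to one.*

The proof is in Appendix E. By Theorem 3, the linear program is rate optimal for $\beta$ and $\delta$ under uniform errors and under gamma errors of any shape $a<2$.

**Example 2 (Three equal cliques).** Here $G^2$ is a linear combination of $I$ and $G$, so the condition of Bramoullé et al. (2009) fails and $\mathbb E[Y\mid T]$ does not identify the peer effects. Assumption 2 holds nonetheless. With uniform or exponential errors, (2) estimates all four coefficients at rate $\sqrt n$. With centered Poisson errors, it recovers the peer effects exactly with probability tending to one.

## 5 Discussion

Neighborhood averaging shrinks the variation in the peer regressors by a factor $\sqrt d$. Whether the remaining variation suffices depends on how precisely a shift of the error distribution can be detected. In dense networks the remaining variation has order $n^{-1/2}$, which is exactly the limit of detection for laws with finite information. Second-moment diagnostics, such as variance inflation factors, therefore cannot decide estimability on their own.

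For smooth errors, our results strengthen the warning of Hayes and Levin. Adding any independent Gaussian component to the errors makes the information finite, and then no knowledge of $F$ removes the gap. Our positive results rely on a common error law across nodes and on comparable degrees. We have not treated heteroskedastic errors or confidence intervals.

## Appendix A. Spectral results and moment bounds

Assumptions 1 and 2 hold throughout this appendix. Let $M=M(\beta)=G(I-\beta G)^{-1}$.

**Lemma 1.** *Each of $G$, $M$ and $MG$ has entries bounded by $C/d$, spectral norm at most $C$, and rows and columns of norm at most $C/\sqrt d$. The eigenvalues of $M$ are real, and $0\le\operatorname{tr}M^2\le Cn/d$.*

*Proof.* For $k\ge1$, the rows of $G^k$ are averages of rows of $G$, so its entries lie in $[0,1/d]$. Its row sums are one. Its column sums are at most $K$, because $d_i[G^k]_{ij}=d_j[G^k]_{ji}$. Summing the Neumann series bounds the entries and the absolute row and column sums of the three matrices, and the norm bounds follow. Finally, $G$ is similar to a symmetric matrix, and $\operatorname{tr}M^2\le\|M\|_F^2$. ∎

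Put $\dot T=T-\tau1_n$ and $\eta=\{\alpha+(\gamma+\delta)\tau\}/(1-\beta)$. Solving (1) gives

$$GY-\eta1_n=M\varepsilon+\mu,\qquad \mu=M(\gamma I+\delta G)\dot T. \tag{3}$$

Define the rescaled regressors

$$Z_i=\big(1,\ \sqrt d([GY]_i-\eta),\ \dot T_i,\ \sqrt d\,[G\dot T]_i\big)^\top.$$

To a candidate $\theta'=\theta+\Delta$, associate

$$u=\big(\Delta_\alpha+\eta\Delta_\beta+\tau\Delta_\gamma+\tau\Delta_\delta,\ \Delta_\beta/\sqrt d,\ \Delta_\gamma,\ \Delta_\delta/\sqrt d\big)^\top.$$

Then

$$\varepsilon_i(\theta')=\varepsilon_i-Z_i^\top u,\qquad|\theta'-\theta|\le C\sqrt d\,|u|. \tag{4}$$

Let $\mathbf e$ be the unit vector of the contagion coordinate, and write

$$Z_i=Z_i^\circ+a_i\varepsilon_i\mathbf e,\qquad a_i=\sqrt d\,M_{ii}=O(d^{-1/2}).$$

By (3), $Z_i^\circ$ does not involve $\varepsilon_i$. By Rosenthal's inequality and Lemma 1, each moment of $|Z_i|$ and $|Z_i^\circ|$ is bounded uniformly in $i$, $n$ and $\theta$. By Assumption 1, $\max_i|Z_i-Z_i^\circ|=O_P(\log n/\sqrt d)=o_P(1)$.

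The next lemma controls the feedback between nodes. It requires no smoothness in a node's own error. Its first step is a discrete form of the Skorokhod isometry (compare Decreusefond and Halconruy, 2019).

**Lemma 2.** *Let $\chi_i(x,z)$, $i\le n$, be measurable and continuously differentiable in $z\in\mathbb R^4$. Suppose $\int(\chi_i^2+|\nabla_z\chi_i|^2)(x,z)\,dF(x)\le V(1+|z|)^p$ for all $z$. Then*

$$\mathbb E\Big(\sum_i\Big\{\chi_i(\varepsilon_i,Z_i^\circ)-\int\chi_i(x,Z_i^\circ)\,dF(x)\Big\}\Big)^2\le C_p\,nV.$$

*Proof.* Let $X_i=\chi_i(\varepsilon_i,Z_i^\circ)$, and let $\mathsf D_jX$ be $X$ minus its integral over $\varepsilon_j$. The sum in question is $\sum_i\mathsf D_iX_i$. The $\mathsf D_j$ are commuting orthogonal projections, so

$$\mathbb E\Big(\sum_i\mathsf D_iX_i\Big)^2=\sum_{i,j}\mathbb E[\mathsf D_jX_i\cdot\mathsf D_iX_j]\le\sum_{i,j}\mathbb E(\mathsf D_jX_i)^2.$$

Each term with $j=i$ is at most $\mathbb EX_i^2\le C_pV$. For $j\ne i$, replacing $\varepsilon_j$ by an independent copy $\varepsilon_j'$ moves $Z_i^\circ$ by $\zeta\mathbf e$, where $\zeta=\sqrt d\,M_{ij}(\varepsilon_j'-\varepsilon_j)$. Integrate $\nabla_z\chi_i$ along this segment, and use Jensen's inequality and the independence of $\varepsilon_i$ from $(Z_i^\circ,\zeta)$. This gives

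$$\mathbb E(\mathsf D_jX_i)^2\le V\,\mathbb E\big[\zeta^2(1+|Z_i^\circ|+|\zeta|)^p\big]\le C_pV\,d\,M_{ij}^2.$$

By Lemma 1, $d\sum_jM_{ij}^2\le C$. ∎

For $\varphi\in L^2(F)$, write $\dot\varphi=\varphi-\int\varphi\,dF$, and let $\operatorname{sd}(\varphi)$ be its standard deviation under $F$. For a fixed polynomial $P$,

$$\mathbb E\Big|\frac1n\sum_iP(Z_i^\circ)\dot\varphi(\varepsilon_i)\Big|\le\frac{C\operatorname{sd}(\varphi)}{\sqrt n},\qquad \mathbb E\Big|\frac1n\sum_iP(Z_i)\dot\varphi(\varepsilon_i)\Big|\le\frac{C\operatorname{sd}(\varphi)}{\sqrt d}. \tag{5}$$

The first bound follows from Lemma 2. The second follows from the first, Cauchy–Schwarz and $\mathbb E\{P(Z_i)-P(Z_i^\circ)\}^2\le C/d$.

In dense networks, $Q=n^{-1}\sum_iZ_iZ_i^\top$ need not obey a law of large numbers. We use anti-concentration instead.

**Lemma 3.** $\lambda_{\min}(Q)^{-1}=O_P(1)$.

*Proof.* Let $\zeta$ be $\dot T$ or $\varepsilon$. Let $B$ be a fixed matrix with $\|B\|_F\ge c$ and column norms at most $C/\sqrt n$. We claim that for $y\in\mathbb R^n$ and $\kappa\in(0,1)$,

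$$\mathbb P\big[|B\zeta+y|\le\kappa^3\big]\le C\kappa+C\kappa^{-3}n^{-1/2}. \tag{6}$$

Draw an independent $\xi\sim\mathcal N(0,I)$ and put $b=B^\top\xi$. Then $\mathbb E\sum_j|b_j|^3\le Cn^{-1/2}$, and

$$\mathbb P[|b|\le\kappa]\le e^{1/2}\,\mathbb Ee^{-|b|^2/(2\kappa^2)}=e^{1/2}\prod_k\{1+s_k(B)^2/\kappa^2\}^{-1/2}\le C\kappa.$$

Also, $|\xi^\top(B\zeta+y)|\le|B\zeta+y|/\kappa$ except with probability $\kappa^2$. Given $\xi$ with $|b|>\kappa$, the Berry–Esseen theorem bounds the probability that $|b^\top\zeta+\xi^\top y|\le\kappa^2$ by $C\kappa+C\kappa^{-3}\sum_j|b_j|^3$. This proves (6).

If $\Pi$ is an orthogonal projection of corank at most two, Assumption 2 gives $\|\Pi G\|_F^2\ge cn/d$. Since $\Pi G=\Pi M(I-\beta G)$, the same holds for $\Pi M$. Apply (6) to $B=\sqrt{d/n}\,\Pi G$ and $\zeta=\dot T$, with $\Pi$ projecting out $1_n$. Then apply it, given $T$, to $B=\sqrt{d/n}\,\Pi M$, $\zeta=\varepsilon$ and $y=\sqrt{d/n}\,\Pi\mu$, with $\Pi$ projecting out $1_n$ and $GT$.

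By Gram–Schmidt, the block of $Q$ for the intercept and the two peer columns has determinant bounded away from zero in probability. Its trace is $O_P(1)$, so its inverse is $O_P(1)$.

The remaining diagonal entry tends to $\operatorname{Var}T_1$. The remaining off-diagonal entries are combinations of $1_n^\top\dot T/n$, $\sqrt d\,\dot T^\top M\varepsilon/n$ and $\sqrt d\,\dot T^\top B\dot T/n$ for $B\in\{G,M,MG\}$. By Lemma 1, these have mean $O(d^{-1/2})$ and variance $O(1/n)$. ∎

Let $\mathcal E_\Lambda$ be the event that $Q$ and $n^{-1}\sum_iZ_i^\circ Z_i^{\circ\top}$ have spectra in $[1/\Lambda,\Lambda]$ and that $n^{-1}\sum_i(|Z_i|^4+|Z_i^\circ|^4)\le\Lambda$. Lemma 3, the moment bounds and (5) give

$$\lim_{\Lambda\to\infty}\limsup_n\sup_\theta\mathbb P_\theta[\mathcal E_\Lambda^c]=0,\qquad u^{\rm LS}=Q^{-1}\frac1n\sum_iZ_i\varepsilon_i=O_P(d^{-1/2}), \tag{7}$$

where $u^{\rm LS}$ corresponds to the least squares estimator $\hat\theta^{\rm LS}$.

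## Appendix B. Proof of Theorem 1

For an affine bijection $\Phi$ of $\mathbb R^n$, let $N(\Phi)$ be the $L^2$ distance between the root densities of $\Phi(\varepsilon)$ and $\varepsilon$. This bounds their total variation distance. Invariance under bijections gives $N(\Phi^{-1})=N(\Phi)$ and $N(\Phi\circ\Psi)\le N(\Phi)+N(\Psi)$. Since $H$ is subadditive,

$$\omega(\lambda h)\le(1+\lambda)\,\omega(h)\qquad(\lambda,h>0). \tag{8}$$

**Lemma 4.** *Suppose $F$ has a density. Let $\Phi(x)=(I-E)x-y$ with $\|E\|\le1/4$. There are numbers $|r_i|\le|E_{ii}|+2|E_{i\cdot}||E_{\cdot i}|$, depending only on $E$, such that for every $h>0$,*

$$N(\Phi)\le CV^{1/4}+N(D_r),\qquad V=\omega(h)^2\Big(n+\frac{\|E\|_F^2+|y|^2}{h^2}\Big),$$

*where $D_r=\operatorname{diag}(1-r_i)$.*

*Proof.* First consider $\Psi(x)=x+b(x)$, where $b_i$ depends only on $x_1,\dots,x_{i-1}$. The density of $\Psi^{-1}(\varepsilon)$ is $\prod_if(x_i+b_i(x))$. Writing $b_i=b_i(\varepsilon)$, we get

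$$N(\Psi)^2=2\,\mathbb E\Big[1-\prod_i(1+\zeta_i)\Big],\qquad 1+\zeta_i=\frac{g(\varepsilon_i+b_i)}{g(\varepsilon_i)}.$$

Given the earlier errors, $\zeta_i$ has mean $-H(b_i)^2/2$ and second moment at most $H(b_i)^2$. Moreover,

$$1-\prod_i(1+\zeta_i)\le\Big|\sum_i\zeta_i\Big|+4\sum_i\zeta_i^2.$$

This is trivial if some $\zeta_i<-1/2$, and otherwise follows from $\log(1+\zeta)\ge\zeta-\zeta^2$. With $V'=\sum_i\mathbb EH(b_i)^2$, orthogonality of martingale differences gives $N(\Psi)^2\le2\sqrt{V'}+9V'$. Since $N\le\sqrt2$, this and (8) yield

$$N(\Psi)^4\le CV'\le C\omega(h)^2\big(n+\mathbb E|b|^2/h^2\big). \tag{9}$$

The same holds with the order of the coordinates reversed.

We now factor $B=I-E$. Let a subscript $<$ denote the indices below $i$, so that $\|B_{<,<}^{-1}\|\le4/3$. Let $L$ be the unit lower triangular matrix with $i$th row $(E_{i,<}B_{<,<}^{-1},1,0,\dots,0)$. Then $LB=D_rU$, where $U$ is unit upper triangular and

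$$r_i=E_{ii}+E_{i,<}B_{<,<}^{-1}E_{<,i},\qquad|r_i|\le1/3.$$

Because $LB-I=(L-I)B-E$, the $i$th rows of $L-I$ and $U-I$ have norm at most $4|E_{i\cdot}|$. The map $\Phi$ is $L^{-1}D_rU$ followed by a translation. Apply (9) to $L$, to $U$ and to the translation. ∎

For a base point $\theta$ and $t>0$, consider the alternatives

$$\theta'=\theta+t(-\eta,1,0,0)\qquad\text{and}\qquad\theta'=\theta+t(-\tau,0,0,1). \tag{10}$$

Given $T$, the map $Y\mapsto\varepsilon(\theta')$ is a bijection. Under $\theta'$, its image has the law of $\varepsilon$. Under $\theta$, by (3), its image is $\Phi(\varepsilon)$ with $(E,y)=(tM,t\mu)$ or $(0,tG\dot T)$, respectively. Hence $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\mathbb EN(\Phi)$.

Suppose this is at most $1/3$. Then, for each coordinate, any estimator errs by at least half the separation with probability at least $1/3$ under $\theta$ or under $\theta'$. The first alternative handles $\beta$. The second handles $\delta$, and also $\alpha$ when $\tau\ne0$.

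*Proof of Theorem 1.* Take $\theta=0$, so that $M=G$ and $\mu=0$. Take $t\le\kappa/\|G\|_F$ for a small constant $\kappa$. Then $\|E\|\le\kappa$, and the alternatives lie in $\Theta$ because $\|G\|_F\ge1$.

Finite information gives $\omega(h)\le h\|g'\|=h\sqrt{\mathcal I(F)}/2$. Choosing $h=\kappa/\sqrt n$, we obtain $\mathbb EV\le C\kappa^2$. Since $G_{ii}=0$, Cauchy–Schwarz gives $\sum_i|r_i|\le2\kappa^2$. For $s\ge1/2$, the derivative of $sf(sx)$ in $s$ has $L^1$ norm

$$s^{-1}\int|f+xf'|\le2\big\{1+\sigma\sqrt{\mathcal I(F)}\big\}.$$

Squared Hellinger distance is subadditive over products and at most the $L^1$ distance, so $N(D_r)^2\le C\kappa^2$. Thus $\mathbb EN(\Phi)\le C\sqrt\kappa\le1/3$ for small $\kappa$. Take $t=\kappa/\|G\|_F$ to conclude. ∎

## Appendix C. Proof of Theorem 2

Here and in Appendix E, we drop the intercept coordinate of $u$. Let $\tilde Z_i\in\mathbb R^3$ consist of the non-intercept coordinates of $Z_i-\bar Z$, which are observable. The matrix $\tilde Q=n^{-1}\sum_i\tilde Z_i\tilde Z_i^\top$ is a Schur complement of $Q$, so $\lambda_{\min}(\tilde Q)\ge\lambda_{\min}(Q)$. The centered residuals are $e_i(u)=\varepsilon_i-\bar\varepsilon-\tilde Z_i^\top u$. If $\hat\alpha$ makes the residuals average to zero, then

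$$|\hat\theta-\theta|\le O_P(1)\big(\sqrt d\,|\hat u|+n^{-1/2}\big). \tag{11}$$

### C.1 A substitute for the score

We use Theorem 3 of Huber (1964): $\mathcal I(F)$ is the supremum of $(\int\varphi'\,dF)^2/\int\varphi^2\,dF$ over $\varphi\in C_c^1(\mathbb R)$ with $\int\varphi^2\,dF>0$.

Let $\varphi_0(x)=x$. Fix $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\mathbb R)$, bounded by one along with their first two derivatives, whose span is dense in $C_c^1$ for the norm $\|\varphi\|_\infty+\|\varphi'\|_\infty$. Let $m=\lceil\log d\rceil$. For $0\le k,l\le m$, set $b_k=\int\varphi_k'\,dF$ and $\Sigma_{kl}=\int\dot\varphi_k\dot\varphi_l\,dF$. Define

$$w=(\Sigma+I/m)^{-1}b,\qquad\psi=\sum_kw_k\varphi_k,\qquad J=b^\top w.$$

This is a regularized series approximation to the score, in the spirit of Robinson (2010). Direct calculation gives

$$J=\int\psi'\,dF=\operatorname{sd}(\psi)^2+\frac{|w|^2}m,\qquad\int x\psi\,dF=1-\frac{w_0}m\ge-\sqrt{J/m}. \tag{12}$$

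Also, $J=\max_v\{2b^\top v-v^\top\Sigma v-|v|^2/m\}$. Using only $\varphi_0$ shows that $J\ge1/(\sigma^2+1)$.

If $\mathcal I(F)=\infty$, then by Huber's theorem and density, $2\int\varphi'\,dF-\int\varphi^2\,dF$ is unbounded over finite combinations of the $\varphi_k$. The penalty on any fixed combination vanishes as $m\to\infty$. Hence $J\to\infty$ in this case.

Define $\hat w$ and $\hat\psi$ in the same way, with $F$ replaced by the empirical law of the least squares residuals. Write $\tilde O_P(x)$ for $O_P(m^Cx)$. The functions $\varphi_k$ and $\varphi_k'$ are 1-Lipschitz, and both matrix inverses have norm at most $m$. So (7) and Chebyshev's inequality give

$$|w|\le m\sqrt{m+1},\qquad|\hat w-w|=\tilde O_P(d^{-1/2}). \tag{13}$$

### C.2 The estimator

Define

$$S(u)=\frac1n\sum_i\tilde Z_i\hat\psi(e_i(u))-\ell(u)\hat c(u)\,\mathbf e,$$

$$\ell(u)=\frac{\sqrt d}n\operatorname{tr}M(\beta'),\qquad\hat c(u)=\frac1n\sum_ie_i(u)\hat\psi(e_i(u)).$$

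These are observable functions of $(\beta',\gamma',\delta')$. The estimator minimizes $|S|$ subject to $|\beta'|\le\beta_0$, $|\delta'|\le K_0$ and $|\gamma'-\hat\gamma^{\rm LS}|\le d^{-1/4}$, and chooses $\hat\alpha$ as in (11). The corresponding set $\mathcal U$ of vectors $u$ is convex. By (7), with probability tending to one it contains $0$ and lies in a ball of radius $Cd^{-1/4}$.

*The value at the truth.* Put $R_\varphi=n^{-1}\sum_i(Z_i^\circ-\bar Z)\dot\varphi(\varepsilon_i)$, again without the intercept coordinate. For $\varphi=\varphi_k$, Taylor's theorem and $\sum_i\tilde Z_i=0$ give

$$\frac1n\sum_i\tilde Z_i\varphi(e_i(0))=R_\varphi+\frac{\mathbf e}n\sum_ia_i\varepsilon_i\dot\varphi(\varepsilon_i)-\frac{\bar\varepsilon}n\sum_i\tilde Z_i\{\varphi'(\varepsilon_i)-b_k\}+O_P(1/n).$$

The third term is $O_P((nd)^{-1/2})$ by (5). Since $\ell(0)=n^{-1}\sum_ia_i=O(d^{-1/2})$, both

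$$\frac1n\sum_ia_i\varepsilon_i\dot\varphi(\varepsilon_i)\qquad\text{and}\qquad\frac{\ell(0)}n\sum_ie_i(0)\varphi(e_i(0))$$

equal $\ell(0)\int x\varphi\,dF+O_P((nd)^{-1/2})$. The correction in $S$ therefore cancels the second term to this order.

In these estimates, the factors that depend on $k$ are bounded in expectation uniformly in $k$, so a maximum over $k\le m$ costs at most a factor $m+1$. Summing with weights $\hat w_k$, and using (5), (12) and (13),

$$S(0)=R_\psi+\sum_k(\hat w_k-w_k)R_{\varphi_k}+\tilde O_P\big((nd)^{-1/2}\big)=O_P\big(\sqrt{J/n}\big). \tag{14}$$

*The derivative.* Since $dM/d\beta=M^2$,

$$-\nabla S(u)=\frac1n\sum_i\tilde Z_i\tilde Z_i^\top\hat\psi'(e_i(u))+\hat c(u)\frac dn\operatorname{tr}\{M(\beta')^2\}\,\mathbf e\mathbf e^\top+\ell(u)\,\mathbf e\,\nabla\hat c(u)^\top.$$

The following bounds are uniform on $\mathcal U$.

- By (13), $|\hat\psi'(e_i(u))-\psi'(\varepsilon_i)|\le(1+|\tilde Z_i|)\,\tilde O_P(d^{-1/4})$. With (5), the first term is therefore $J\tilde Q+o_P(1)$.
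- Similarly, $\hat c(u)=\int x\psi\,dF+o_P(1)$. By (12) and Lemma 1, the second term is at least $-\{C\sqrt{J/m}+o_P(1)\}I$.
- The third term is $\tilde O_P(d^{-1/2})$.

Since $J\ge c$ and $m\to\infty$, Lemma 3 shows that with probability tending to one,

$$-v^\top\nabla S(u)\,v\ge\tfrac12J\lambda_{\min}(Q)|v|^2\qquad\text{for all }u\in\mathcal U,\ v\in\mathbb R^3.$$

Integrating from $0$ to $\hat u$ gives

$$\tfrac12J\lambda_{\min}(Q)|\hat u|\le|S(\hat u)-S(0)|\le2|S(0)|.$$

By (14), $|\hat u|=O_P((nJ)^{-1/2})$. By (11), $\|G\|_F|\hat\theta-\theta|=O_P(J^{-1/2}+d^{-1/2})$, which proves Theorem 2. ∎

*Proof of Corollary 1.* Here $1\le\|G\|_F\le C$. If $\mathcal I(F)=\infty$, Theorem 2 gives uniform consistency without knowledge of $F$. Otherwise, the proof of Theorem 1 allows $t$ to be fixed in $n$. No estimator is then consistent at both $\theta$ and $\theta'$. ∎

## Appendix D. Proof of Theorem 3

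By (8), $\omega(h)\ge ch$ for $h\le1$, so $h_n\le Cn^{-1/2}$. By continuity, $\omega(h_n)=n^{-1/2}$. Assumption 3 gives

$$\omega(t)\le C_F(t/t')^\nu H(t')\le C_F(t/t')^\nu\omega(t')\qquad(0<t\le t'\le1). \tag{15}$$

Changing $\beta$ rescales a node's own error, so we must compare dilations with shifts.

**Lemma 5.** *For $|r|\le1/2$, $\ \|g-g((1-r)\,\cdot)\|\le C\omega(|r|\log n)+C/n$.*

*Proof.* Take $r\ne0$. Choose $R=C\log n$ with $\mathbb P[|\varepsilon_1|>R/2]\le n^{-2}$, and put $s=|r|R$. For $|x|\le R$, the point $y=(1-r)x$ is within $s$ of $x$. Comparing $g(x)$ and $g(y)$ with $g(x+t)$, and averaging over $t\in[0,s]$, gives

$$\{g(x)-g(y)\}^2\le\frac2s\int_0^s\{g(x)-g(x+t)\}^2dt+\frac2s\int_{-2s}^{2s}\{g(y)-g(y+t)\}^2dt.$$

The integral over $|x|\le R$ is thus at most $C\omega(2s)^2$. The integral over $|x|>R$ is at most $6\,\mathbb P[|\varepsilon_1|>R/2]$. Now apply (8). ∎

### D.1 Lower bound

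Fix $\theta\in\Theta_0$. Use the alternatives (10) with $h=\kappa h_n$ and $t=\sqrt d\,h\le C\kappa$. For small $\kappa$, they lie in $\Theta_0$ and $\|E\|\le1/4$. By Lemma 1,

$$\|E\|_F^2+\mathbb E|y|^2\le Cnh^2,\qquad|r_i|\le C(h/\sqrt d+h^2)\le Ch/\sqrt d.$$

By (15), $\mathbb EV\le Cn\omega(h)^2\le C\kappa^{2\nu}$. For large $n$ we have $|r_i|\log n\le h$. The root density of $\varepsilon_i/(1-r_i)$ is $(1-r_i)^{1/2}g((1-r_i)\,\cdot)$, so Lemma 5 gives

$$N(D_r)^2\le C\sum_i\{\omega(h)^2+r_i^2+n^{-2}\}\le C\kappa^{2\nu}+C/n.$$

By Lemma 4, $\mathbb EN(\Phi)\le1/3$ for small $\kappa$ and large $n$. This proves (i).

### D.2 Smoothed tests

We halve the error repeatedly using tests, in the manner of Le Cam (1973). Our tests are smoothed versions of those of Baraud and Birgé (2018). The smoothing allows us to use Lemma 2.

For $a,b\ge0$, let $\pi(a,b)=(b-a)/(a+b)$, with $\pi(0,0)=0$. For any number $g\ge0$,

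$$g^2\pi^2\le(g-a)^2+(g-b)^2,\qquad g^2\pi\le\tfrac54(g-a)^2-\tfrac18(g-b)^2+\tfrac14(b^2-a^2). \tag{16}$$

To check these, put $x=g-a$ and $y=g-b$, and use $|\pi|\le1$. The first follows from $g\pi=\pi(x+y)/2+(x-y)/2$. The second follows from $xy\le x^2+y^2/4$ and

$$g^2\pi=\pi(x+y)^2/4+(x^2-y^2)/2+(b^2-a^2)/4.$$

Fix $\Lambda$ and put $R=2\sqrt\Lambda$. Let $k$ be a smooth probability density supported in $[-1,1]$, and let $\rho\in(0,1)$ be chosen below. For $h_n\le h\le d^{-1/4}$, define

$$\psi_h(x,y)=\iint\pi\big(g(x+\rho h\xi),\,g(y+\rho h\xi')\big)k(\xi)k(\xi')\,d\xi\,d\xi',$$

$$\mathcal T_h(\theta',\theta'')=\sum_i\psi_h\big(\varepsilon_i(\theta'),\varepsilon_i(\theta'')\big)+\frac14\log\frac{\det(I-\beta''G)}{\det(I-\beta'G)}.$$

The statistic $\mathcal T_h$ is continuous and antisymmetric.

Let $\theta'\in\Theta$ correspond to $u=hv\in\mathbb R^4$ with $|v|\le R$. By (4), $\varepsilon_i(\theta')=(1-r_i)\varepsilon_i-b_i$, where now

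$$r_i=ha_iv^\top\mathbf e=(\beta'-\beta)M_{ii},\qquad b_i=hv^\top Z_i^\circ.$$

The $i$th summand of $\mathcal T_h(\theta,\theta')$ is $\chi_i(\varepsilon_i,Z_i^\circ;v)$, where

$$\chi_i(x,z;v)=\psi_h\big(x,\ x-hv^\top(z+a_ix\mathbf e)\big).$$

For every $|v|\le R$, put

$$X(v)=\sum_i\Big\{\chi_i(\varepsilon_i,Z_i^\circ;v)-\int\chi_i(x,Z_i^\circ;v)\,dF(x)\Big\}.$$

For large $n$, uniformly in $h$ and $v$, we have $|r_i|\log n\le\rho h$ and $1/n\le\omega(\rho h)$. By Lemma 5, for $b\in\mathbb R$ and $|\xi'|\le1$, the function $g_*=g((1-r_i)\cdot{}-b+\rho h\xi')$ satisfies

$$\tfrac12H(b)-C\omega(\rho h)\le\|g-g_*\|\le2H(b)+C\omega(\rho h),\qquad\|g_*\|^2=\frac1{1-r_i}. \tag{17}$$

In the rest of this appendix, constants depend on $\rho$ or $\Lambda$ only when indicated.

*Drift.* Integrating the second inequality in (16) and using (17),

$$\int\chi_i(x,Z_i^\circ;v)\,dF(x)\le C\omega(\rho h)^2-\frac{H(b_i)^2}{64}+\frac{r_i}{4(1-r_i)}.$$

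The matrix $I-(\beta'-\beta)M=(I-\beta'G)(I-\beta G)^{-1}$ has positive eigenvalues. Its log determinant is therefore at most $-(\beta'-\beta)\operatorname{tr}M=-\sum_ir_i$. This cancels the last term above up to $\sum_ir_i^2\le Cn\omega(\rho h)^2$. Hence

$$\mathcal T_h(\theta,\theta')\le X(v)+Cn\omega(\rho h)^2-\frac1{64}\sum_iH(b_i)^2. \tag{18}$$

*Fluctuation.* Consider the $v$-derivatives of $\chi_i$ of order zero to three, together with their $z$-gradients. Each is a finite sum of terms $h^j\partial_y^j\psi_h$, $j\le4$, multiplied by polynomials in $(v,z,a_ix)$. Moving derivatives onto $k$ gives

$$|h^j\partial_y^j\psi_h(x,y)|\le C_\rho\iint_{[-1,1]^2}\big|\pi\big(g(x+\rho h\xi),g(y+\rho h\xi')\big)\big|\,d\xi\,d\xi'.$$

We bound the integral of the square of each term against $F$. On $\{|a_ix|\le1\}$, use the first inequality in (16), then (17) and (8). This gives the bound $C_{\rho,\Lambda}(1+|z|)^p\omega(h)^2$ for a fixed $p$. On the complement, $|x|\ge c\sqrt d$. There $|\pi|\le1$ and the subgamma tail give the same bound, because $e^{-c\sqrt d}\le1/n\le\omega(h)^2$ for large $n$.

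Lemma 2 now bounds the second moments of $X(v)$ and its derivatives up to order three by $C_{\rho,\Lambda}n\omega(h)^2$. On a ball in $\mathbb R^4$, the Sobolev inequality bounds the supremum of a function by the $L^2$ norms of these derivatives. Therefore

$$\mathbb E\sup_{|v|\le R}X(v)^2\le C_{\rho,\Lambda}\,n\omega(h)^2. \tag{19}$$

*Separation.* Suppose $\mathcal E_\Lambda$ holds and $1/R\le|v|\le R$. By the Paley–Zygmund and Markov inequalities, at least $c_\Lambda n$ indices satisfy $c_\Lambda\le|v^\top Z_i^\circ|\le1/c_\Lambda$. For these indices and large $n$, we have $c_\Lambda h\le|b_i|\le1$. By (15) and (8), there is $\kappa=\kappa(\Lambda)>0$ with

$$\frac1{64}\sum_iH(b_i)^2\ge5\kappa\,n\omega(h)^2. \tag{20}$$

### D.3 Upper bound

By (15), we may choose $\rho$ so that the middle term of (18) is at most $\kappa n\omega(h)^2$. Let $\mathcal F_h$ be the event that $\sup_{|v|\le R}|X(v)|\le\kappa n\omega(h)^2$. By (19) and (15),

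$$\mathbb P[\mathcal F_h^c]\le\frac{C_\Lambda}{n\omega(h)^2}\le C_\Lambda(h_n/h)^{2\nu}. \tag{21}$$

Use the observable distance $|\theta'-\theta''|_W=|W(\theta'-\theta'')|/\sqrt n$, and note that $|\theta'-\theta|_W^2=u^\top Qu$. On $\mathcal E_\Lambda\cap\mathcal F_h$, (18) and (20) give, for $\theta'\in\Theta$,

$$\mathcal T_h(\theta,\theta')\le\begin{cases}2\kappa n\omega(h)^2&\text{if }|\theta'-\theta|_W\le2h,\\-3\kappa n\omega(h)^2&\text{if }h/2<|\theta'-\theta|_W\le2h.\end{cases}$$

Suppose the current estimate is within $h$ of $\theta$ in this distance. Let $\mathcal B$ be the set of points of $\Theta$ within $h$ of that estimate. Take as the next estimate a minimizer over $\theta'\in\mathcal B$ of $\max_{\theta''\in\mathcal B}\mathcal T_h(\theta',\theta'')$. If $\mathcal B$ is ever empty, the procedure returns $0$.

At $\theta$, the criterion is at most $2\kappa n\omega(h)^2$. By antisymmetry, it is at least $3\kappa n\omega(h)^2$ at every point of $\mathcal B$ farther than $h/2$ from $\theta$. The next estimate is therefore within $h/2$ of $\theta$.

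Start from $\hat\theta^{\rm LS}$ with $h=d^{-1/4}$, which is valid with probability tending to one by (7). Fix $\Gamma\ge1$, and repeat the step, halving $h$ each time, until $h<\Gamma h_n$. The bounds (21) form a geometric series, so the total failure probability is at most

$$\mathbb P[\mathcal E_\Lambda^c]+C_\Lambda\Gamma^{-2\nu}+o(1).$$

Outside this event, (4) gives $|\hat\theta-\theta|\le C\sqrt\Lambda\,\Gamma\sqrt d\,h_n$. Choosing $\Lambda$ and then $\Gamma$ large proves (ii). ∎

## Appendix E. Proof of Theorem 4

The objective (2) is at most zero, so the linear program has a solution $\hat u\in\mathbb R^3$. Comparing it with $u=0$ gives

$$\varepsilon_j-\tilde Z_j^\top\hat u\ge\min_i\varepsilon_i\ge x_0\qquad\text{for all }j. \tag{22}$$

On $\mathcal E_\Lambda$, for any unit vector $v$, the numbers $v^\top\tilde Z_i$ have empirical mean zero, second moment at least $1/\Lambda$ and fourth moment at most $16\Lambda$. By Hölder's inequality, their positive parts have mean at least $c_\Lambda$. By the Paley–Zygmund and Markov inequalities, there is $\kappa=\kappa(\Lambda)>0$ such that

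$$\mathcal G_v=\{i:\ v^\top\tilde Z_i\ge3\kappa,\ |Z_i^\circ|\le1/\kappa\}$$

has at least $\kappa n$ elements.

Choose smooth functions $\phi_1,\dots,\phi_N:\mathbb R^4\to[0,1]$, each with support of diameter at most $\kappa$, whose sum is at least one on the ball of radius $1/\kappa$. Let $p=F(x_0+q)$, which we may assume is positive. Apply Lemma 2 to $1\{x\le x_0+q\}\phi_k(z)$, with $V=C_\Lambda p$. By Chebyshev's inequality, except with probability $C_\Lambda/(np)$,

$$\sum_j1\{\varepsilon_j\le x_0+q\}\phi_k(Z_j^\circ)>p\sum_j\phi_k(Z_j^\circ)-\frac{p\kappa n}N\qquad\text{for all }k\le N.$$

Suppose that this event and $\mathcal E_\Lambda$ hold, and that $\max_i|Z_i-Z_i^\circ|\le\kappa/2$. The last condition has probability tending to one.

For each $v$, some $k$ has $\sum_{i\in\mathcal G_v}\phi_k(Z_i^\circ)\ge\kappa n/N$. For this $k$, the left side of the display is positive. Hence some node $j$ has $\varepsilon_j\le x_0+q$ and $|Z_j^\circ-Z_i^\circ|\le\kappa$ for an $i\in\mathcal G_v$. It follows that $v^\top\tilde Z_j\ge\kappa$.

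If $\hat u\ne0$, take $v=\hat u/|\hat u|$. Then (22) gives $x_0\le x_0+q-\kappa|\hat u|$. In all cases $|\hat u|\le q/\kappa$, and so $|\hat\vartheta-\vartheta|\le\sqrt d\,q/\kappa$. Choosing $\Lambda$ by (7) proves the probability bound. The stated rates follow from (11) on taking $q$ to be a large multiple of $n^{-1/a}$. Exact recovery follows on taking $q=0$ and letting $\epsilon\to0$. ∎
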